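# The Price of σ-Safety in Learning for Robust MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Model Predictive Control (MPC) is safe as long as its model covers the support of the real state transition. For a learned model, this coverage holds only with some probability $\sigma$. This paper asks whether such a guarantee survives an endless sequence of model updates, and what it costs to keep it. We show that a sequence of $\sigma$-safe policies can be unsafe with probability one. We then give an update rule that is safe for all time with any prescribed probability $\sigma<1$, with unknown dynamics and without excitation. For uniform disturbances, its relative excess volume, summed over $T$ steps, is at most $(\kappa+o(1))\log T\log\log T$. For almost every system, no rule that keeps covering the transitions does better. The constant $\kappa$ depends only on the geometry of the disturbance sets: it is $q$ for polytopes with $q$ known facet normals and $n+1$ for ellipsoids in $\mathbb R^n$. We deduce the exact asymptotic regret of safe learning when a constraint limits the performance.

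## 1 Introduction

Robust MPC enforces constraints by planning against every successor state that its model allows. When the model is learned online, two requirements compete. Performance improves as the set of modelled successors shrinks, while safety requires that this set keep covering the real ones.

Gros and Zanon [4] study this situation. They call a model *pessimistic* if it covers the support of the real transition. They call a policy *$\sigma$-safe* if, given the data, it satisfies the constraints forever with probability $\sigma$. Their Theorem 1 shows that parameter updates preserve safety, provided that the new MPC problem is feasible at the current state. Its proof treats the pessimism of all the models used as a single event of probability $\sigma$. How to secure that event is left open. Their learning step only enforces consistency with past data, which is known to be insufficient [16].

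Several works learn disturbance sets with statistical guarantees. These bound the probability of failure at one step [1, 3] or over a prediction horizon [2]. Time-uniform prediction sets [12] control a failure rate. The existence of bounds that never fail is studied for discrete losses in [11]. The closest result is that of Li et al. [7], who give an upper confidence bound on the radius of a cubic disturbance set for an unknown linear system. It requires persistent excitation with known constants. Its margin grows polynomially with the dimensions, and its sum over time is at least of order $\log^2T$. Xu and Li [15] obtain logarithmic regret from set-membership estimation in linear bandits, but assume a known tight noise bound.

This paper asks: **how conservative must a learned model be for the whole learning process to be $\sigma$-safe?** Let $\Gamma_T$ be the volume of the modelled successors outside the true support, relative to the volume of that support and summed over $T$ steps. For uniform disturbances, the answer is

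$$\Gamma_T=(\kappa+o(1))\,\psi(T),\qquad \psi(T):=\log T\,\log\log T. \tag{1}$$

The constant $\kappa$ is explicit. It does not depend on $\sigma\in(0,1)$, on the inputs, or on the number of unknown coefficients in the dynamics. To our knowledge, neither bound in (1) was known for this problem.

The iterated logarithm has a classical origin in the fluctuations of a sample maximum [10]. We also borrow the allocation of risk over geometric epochs [5], the use of nested model sets in adaptive MPC [8], and a square-root estimate for likelihood ratios [6]. Lower bounds that hold for almost every parameter follow the tradition of [9].

Section 2 describes the setting, and Section 3 shows that $\sigma$-safety can be lost through updates. Section 4 defines $\kappa$. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats the closed-loop cost, Section 8 gives examples, and Section 9 concludes.

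## 2 Background

We consider systems with state $s\in\mathbb R^n$ and action $a$ of the form

$$s_{i+1}=f_\vartheta(s_i,a_i)+w_i,\qquad f_\vartheta=f_0+\Phi\,\xi+b,\qquad w_i\in\mathbb W_\omega. \tag{2}$$

The functions $f_0(s,a)$ and $\Phi(s,a)$ are known and continuous. We take $\Phi$ bounded. For compact state and input constraints this is no restriction before the first violation. The parameter $\vartheta=(\xi,b,\omega)\in\mathbb R^k$ lies in a known compact set $\Theta=\Xi\times\mathcal B\times\Omega$. The dispersion set of a model and its volume are

$$\mathbb D_\vartheta(s,a)=f_\vartheta(s,a)+\mathbb W_\omega,\qquad v(\vartheta)=|\mathbb W_\omega|.$$

The true parameter is $\vartheta_\star$, with $\omega_\star$ interior to $\Omega$. We write $\mathbb W=\mathbb W_{\omega_\star}$ and $v_\star=|\mathbb W|$. The models consistent with the data at time $i$ form the set

$$\Theta_i=\{\vartheta\in\Theta:\ s_{t+1}\in\mathbb D_\vartheta(s_t,a_t)\ \text{ for all }t<i\}.$$

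The initial state is fixed. The history $\mathcal F_i$ consists of $s_0,a_0,\dots,s_i,a_i$ and any independent randomization used by the controller.

**Assumption 1.** Given $\mathcal F_i$, the disturbance $w_i$ has a density on $\mathbb W$ with values in $[\nu/v_\star,\bar\varphi]$. The constant $\nu\in(0,1]$ is known.

The case $\nu=1$ is that of uniform disturbances. The upper bound is also assumed in [4], and $\bar\varphi$ need not be known. Some condition like the lower bound is necessary, since data cannot exclude a remote part of the support that carries very little mass [1, Section 4.1].

A robust MPC scheme with dispersion map $\mathbb D$ optimizes over a class of admissible policies $\pi^0,\dots,\pi^{H-1}$, subject to

$$\mathbb X_0=\{s\},\quad \mathbb X_{t+1}=\bigcup_{x\in\mathbb X_t}\mathbb D(x,\pi^t(x)),\quad \mathbb X_t\subseteq\mathcal X,\quad \mathbb X_H\subseteq\mathcal X^{\rm f}.$$

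A parameter $\theta$ specifies the cost, the policy class and the terminal set. Let $\mathcal X^0_\theta(\mathbb D)$ be the set of feasible states. The scheme is *recursively feasible* if its action $a$ at any feasible state $s$ satisfies $\mathbb D(s,a)\subseteq\mathcal X^0_\theta(\mathbb D)$. Smaller dispersion sets give smaller tubes, so

$$\mathbb D'\subseteq\mathbb D\ \Longrightarrow\ \mathcal X^0_\theta(\mathbb D)\subseteq\mathcal X^0_\theta(\mathbb D'). \tag{3}$$

We use two standard results.

- *Ville's inequality.* A nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
- *Lévy's lemma* [14, Theorem 12.15]. For events $A_i\in\mathcal F_{i+1}$, almost surely the series $\sum 1_{A_i}$ and $\sum\mathbb P[A_i|\mathcal F_i]$ either both converge, or both diverge with ratio tending to one. Hence each partial sum is at most twice the other plus $O(1)$.

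The letters $c,C$ denote positive deterministic constants that do not depend on time. Constants in $O(\cdot)$ may be random.

## 3 Safe Policies & Safe Learning

We first show that safety of each policy, in the Bayesian sense of [4], does not imply safety of the learning process.

**Proposition 1.** Let $s_{i+1}=a_i+w_i$ and $\mathcal X=(-\infty,0]$, with $s_0\in\mathcal X$. Let the $w_i$ be independent and uniform on $[0,\omega]$, with prior $\mathbb P[\omega>x]=1/x$ for $x\ge1$. Fix $\sigma_i\in(0,1)$, and install at time $i$ the constant policy

$$a=-x_i,\qquad x_i=(1-\sigma_i)^{-1/(i+1)}\,\bar w_i,\qquad \bar w_i=\max(1,w_0,\dots,w_{i-1}).$$

This policy is $\sigma_i$-safe given the data at time $i$. However,

$$\mathbb P[s_i\in\mathcal X\ \ \forall i]=\prod_{i\ge0}\Big(1-\frac{1-\sigma_i}{i+2}\Big),$$

which is zero for every constant choice $\sigma_i=\sigma<1$.

**Proof.** The posterior satisfies $\mathbb P[\omega>x|\mathcal F_i]=(\bar w_i/x)^{i+1}$ for $x\ge\bar w_i$. If kept forever, the policy is safe exactly when $\omega\le x_i$, up to a null set. This has posterior probability $\sigma_i$. The conditional probability of a violation at the next step is

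$$\mathbb E\big[(1-x_i/\omega)_+\,\big|\,\mathcal F_i\big]=(1-\sigma_i)\Big(1-\frac{i+1}{i+2}\Big).$$

It does not depend on the data, which gives the product. ∎

Every state in $\mathcal X$ is feasible for each of these policies, so the update condition of [4] always holds. The failure occurs because new data reduce the risk of the current policy, and each update restores that risk.

To measure the cost of avoiding this, we consider arbitrary *rules*. A rule selects from the observed history an action $a_i$ and a set $D_i$ meant to contain $s_{i+1}$. For an MPC scheme, $D_i$ is the dispersion set at $(s_i,a_i)$. Let $E_i=D_i-f_{\vartheta_\star}(s_i,a_i)$. The number of *misses* and the *conservatism* are

$$N_T=\#\{i<T:\ s_{i+1}\notin D_i\},\qquad \Gamma^\lambda_T=\frac1{v_\star}\sum_{i<T}\int_{E_i\setminus\mathbb W}\lambda(w)\,dw .$$

The weight $\lambda\ge0$ is bounded and continuous, and $\lambda=1$ gives $\Gamma_T$. Other weights are used in Section 7.

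## 4 Geometry of Pessimistic Models

For $u=(y,\eta)\in\mathbb R^d$, let $B_u=y+\mathbb W_{\omega_\star+\eta}$. This is the support predicted by a model with prediction error $y$ and shape error $\eta$.

**Assumption 2.** The sets $\mathbb W_\omega$ are compact and convex with nonempty interior. They are Lipschitz in $\omega$ for the Hausdorff distance, and no two are translates of each other. The following holds at every interior point $\omega_\star$ of $\Omega$.

1. For $\omega$ near $\omega_\star$, $\mathbb W_\omega=\{w: g_j(w,\omega)\le0,\ j=1,\dots,q\}$. The $g_j$ are $C^1$, convex in $w$, and all negative at some common point.
2. Let $S$ be the set of points of $\partial\mathbb W$ with exactly one active constraint. Then $S$ has full surface measure, and $S\cap F_j$ is dense in each face $F_j=\{w\in\mathbb W:g_j(w,\omega_\star)=0\}$.
3. The outward displacement
$$h_u(z)=\frac{\nabla_wg_j\cdot y-\nabla_\omega g_j\cdot\eta}{\|\nabla_wg_j\|}(z,\omega_\star),\qquad z\in S\cap F_j,$$
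vanishes identically only for $u=0$. Moreover, $\inf_S h_{u^\circ}>0$ for some $u^\circ$.

The usual families of polytopes and ellipsoids satisfy this assumption; see Section 8. Integrals over $S$ are taken with respect to surface measure, which is counting measure if $n=1$.

**Definition 1.** Let $\mathcal N=\{u:\ h_u\ge0,\ \int_S h_u\le1\}$. We define

$$\bar h(z)=\max_{u\in\mathcal N}h_u(z),\qquad \kappa_\lambda=\int_S\lambda\,\bar h,\qquad\kappa=\int_S\bar h .$$

Thus $\bar h(z)$ is how far a pessimistic model can extend beyond $z$ per unit of extra volume. The next lemma makes this precise. We write $x(u)=|\mathbb W\setminus B_u|$ and $e(u)=|B_u|-v_\star$. We let $u$ range over a compact set $\mathcal U\ni0$ on which $\omega_\star+\eta\in\Omega$. Lipschitz continuity and Steiner's formula [13] give

$$\Big|\bigcup_{u'\in\mathcal U,\ \|u'-u\|\le r}B_{u'}\setminus B_u\Big|\le Cr. \tag{4}$$

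**Lemma 1.** Suppose that Assumption 2 holds, and let $\varepsilon>0$.

(a) $x(u)=\int_S(h_u)_-+o(\|u\|)$ and $e(u)=\int_Sh_u+o(\|u\|)$.

(b) $\|u\|\le C\,|\mathbb W\triangle B_u|=C\,(2x(u)+e(u))$ on $\mathcal U$.

(c) For all small $\beta>0$ and all $x\ge0$, the union $G$ of the sets $B_u$ with $x(u)\le x$ and $e(u)\le\beta$ satisfies
$$\int_{G\setminus\mathbb W}\lambda\le(\kappa_\lambda+\varepsilon)\beta+C_\varepsilon x .$$

(d) There are finitely many closed balls $Q_l\subset\mathbb R^d$ of positive radius with the following properties for all small $\beta>0$. Every $u\in\beta Q_l$ satisfies $\mathbb W\subseteq B_u$ and $e(u)\le\beta$. The set $G_\beta=\bigcup_l\bigcap_{u\in\beta Q_l}B_u$ satisfies
$$\int_{G_\beta\setminus\mathbb W}\lambda\ge(\kappa_\lambda-\varepsilon)\beta .$$

**Proof.** Place the origin in the interior of $\mathbb W$. For $z\in\partial\mathbb W$ and small $u$, let $R_u(z)=\max\{t:tz\in B_u\}$. Comparing support functions gives $|R_u-1|\le C\|u\|$. At $z\in S$, with outer normal $\mathbf n$, the implicit function theorem gives $(z\cdot\mathbf n)(R_u(z)-1)=h_u(z)+o(\|u\|)$. By dominated convergence,

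$$\int_S\ \sup_{\|u\|\le r}\big|(z\cdot\mathbf n)(R_u-1)-h_u\big|=o(r).$$

Let $G$ be a union of intersections of sets $B_u$ with $\|u\|\le r$, and let $h_G$ be the corresponding supremum of infima of the $h_u$. The radial function of $G$ is the same supremum of infima of the $R_u$. The volume element at $tz$ is $t^{n-1}(z\cdot\mathbf n)\,dt\,dS$. Hence, uniformly in $G$,

$$\int_{G\setminus\mathbb W}\lambda=\int_S\lambda\,(h_G)_++o(r),\qquad|\mathbb W\setminus G|=\int_S(h_G)_-+o(r). \tag{5}$$

This proves (a). Since $\int_S|h_u|$ is a norm on $\mathbb R^d$, it also proves (b) near $0$. Away from $0$, the function $|\mathbb W\triangle B_u|$ is continuous and positive, so (b) follows by compactness.

For (c), let $\mathcal N_\tau=\{u:\int_S(h_u)_-\le\tau,\ \int_Sh_u\le1+\tau\}$. These compact sets decrease to $\mathcal N$ as $\tau\downarrow0$. We can therefore fix $\tau>0$ with $\int_S\lambda\max_{\mathcal N_\tau}h_u\le\kappa_\lambda+\varepsilon/2$. Suppose that $x\le\tau\beta/2$. Then every $u$ in the union has $\|u\|\le C\beta$ by (b), and $u/\beta\in\mathcal N_\tau$ for small $\beta$ by (a). The claim follows from (5). If instead $x>\tau\beta/2$, then $\|u\|\le C_\varepsilon x$ by (b), and the claim follows from (4).

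For (d), take finitely many points $u^l$ of a dense sequence in $\mathcal N$ such that $\int_S\lambda\max_lh_{u^l}>\kappa_\lambda-\varepsilon$. Scale $u^\circ$ so that $\int_Sh_{u^\circ}=1/2$, and move each $u^l$ slightly towards $u^\circ$. Then $\inf h_{u^l}>0$ and $\int_Sh_{u^l}<1$. These strict inequalities hold uniformly on small balls $Q_l$ around the $u^l$, and we retain $\int_S\lambda\max_l\min_{Q_l}h_u>\kappa_\lambda-\varepsilon$. The volume claims now follow from (a) and (5).

It remains to prove the inclusion. Uniformly in $w\in\mathbb W$ and $(y,\eta)\in Q_l$,

$$g_j(w-\beta y,\omega_\star+\beta\eta)=g_j(w,\omega_\star)-\beta\,[\nabla_wg_j\cdot y-\nabla_\omega g_j\cdot\eta]+o(\beta).$$

By Assumption 2.1, $\nabla_wg_j$ does not vanish on $F_j$. By Assumption 2.2 and continuity, the bracket is then at least $c$ on a neighborhood of $F_j$. On the rest of $\mathbb W$ we have $g_j(w,\omega_\star)\le-c$. The left side is thus negative on $\mathbb W$ for small $\beta$. ∎

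## 5 Safe Model Updates

We now construct a safe rule. It needs a confidence bound on only one number, the volume $v_\star$. To obtain it, we run the smallest consistent model alongside the controller and count its misses. If its volume were much too small, it would miss often.

### 5.1 Model Updates via a Volume Bound

Fix $\sigma\in(0,1)$. For $j\ge0$, let

$$\delta_j=(1-\sigma)\Big(\frac1{\log_2(j+2)}-\frac1{\log_2(j+3)}\Big),\qquad\ell_j=\log\frac1{\delta_j}.$$

Then $\sum_j\delta_j=1-\sigma$ and $\ell_j\sim\log j$.

**Algorithm 1.** Set $\mathcal C_{-1}=\Theta$. At each time $i\ge0$:

1. Select $\hat\vartheta_i\in\arg\min_{\Theta_i}v$, with measurable tie-breaking, and set $\hat v_i=v(\hat\vartheta_i)$.
2. Let $\hat N(t_0,i)$ be the number of $t\in[t_0,i)$ with $s_{t+1}\notin\mathbb D_{\hat\vartheta_t}(s_t,a_t)$. Set $\gamma_i=1$ if $i\le1$, and otherwise
$$\gamma_i=\min_{j:\,2^j<i}\ \frac{1+\ell_j+\big(1+\log(1+\ell_j)\big)\hat N(2^j,i)}{\nu\,(i-2^j)}. \tag{6}$$
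3. Set $\mathcal C_i=\{\vartheta\in\mathcal C_{i-1}\cap\Theta_i:\ (1-\gamma_i)\,v(\vartheta)\le\hat v_i\}$.
4. Give the MPC scheme the dispersion map $\mathbb D_i=\bigcup_{\vartheta\in\mathcal C_i}\mathbb D_\vartheta$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. For every $\vartheta_\star$ and every causal choice of actions,

$$\mathbb P[\vartheta_\star\in\mathcal C_i\ \ \forall i]\ge\sigma .$$

Suppose further that the actions come from recursively feasible schemes $(\theta_i,\mathbb D_i)$, and that $s_i\in\mathcal X^0_{\theta_i}(\mathbb D_i)$ at $i=0$ and whenever $\theta_i\ne\theta_{i-1}$. Then $s_i\in\mathcal X$ for all $i$ on the same event.

Since the bound holds for every $\vartheta_\star$, it holds under any prior. The model updates need no feasibility check. The other parameters can be learned under the update condition of [4].

**Proof.** Let $p_t$ be the conditional probability that $\hat\vartheta_t$ misses. Its dispersion set leaves uncovered a part of the true support of volume at least $v_\star-\hat v_t$. The sequence $\hat v_t$ is nondecreasing, so

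$$p_t\ge\nu\,(1-\hat v_i/v_\star)\qquad\text{for }t<i. \tag{7}$$

Fix $j$ and write $\ell=\ell_j$. For $i\ge2^j$, let

$$Z_i=(1+\ell)^{-\hat N(2^j,i)}\exp\Big(\frac{\ell}{1+\ell}\sum_{t=2^j}^{i-1}p_t\Big).$$

This is a supermartingale, because $1-p\ell/(1+\ell)\le e^{-p\ell/(1+\ell)}$. By Ville's inequality, $Z_i<e^\ell$ for all $i$ with probability at least $1-\delta_j$. In that case

$$\sum_{t=2^j}^{i-1}p_t\le\Big(1+\frac1\ell\Big)\big(\ell+\hat N\log(1+\ell)\big)\le1+\ell+\big(1+\log(1+\ell)\big)\hat N .$$

A union bound over $j$ and (7) give $1-\hat v_i/v_\star\le\gamma_i$ for all $i$, with probability at least $\sigma$. Since $\vartheta_\star\in\Theta_i$ always holds, this is the first claim.

On this event $s_{i+1}\in\mathbb D_i(s_i,a_i)$. Recursive feasibility and (3) then give $s_{i+1}\in\mathcal X^0_{\theta_i}(\mathbb D_{i+1})$ whenever $s_i$ is feasible. The second claim follows by induction. ∎

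### 5.2 Conservatism without Excitation

Without excitation, $\mathcal C_i$ need not shrink to a point. It need not be convex either. The next lemma shows that, at the visited state-action pairs, all surviving models are nevertheless nearly pessimistic on average.

**Lemma 2.** Suppose that Assumptions 1 and 2 hold. Let $\mathcal C_i\subseteq\Theta_i$ be any adapted, nonincreasing sequence of compact sets, with $v\le v_\star+\beta_i$ on $\mathcal C_i$ and $\beta_i\ge0$. Let

$$x_i=\max_{\vartheta\in\mathcal C_i}\big|\mathbb D_{\vartheta_\star}(s_i,a_i)\setminus\mathbb D_\vartheta(s_i,a_i)\big|,$$

with $x_i=0$ if $\mathcal C_i$ is empty. Then, for every $\varepsilon>0$, almost surely

$$\sum_{i=1}^Tx_i\le\varepsilon\sum_{i=1}^T\beta_i+O(\log T).$$

The proof covers the surviving models by a bounded number of cells. If one model is far from pessimistic, a single observation may remove its entire cell. The cover has to be renewed only $O(\log T)$ times.

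**Proof.** Define the linear maps

$$J_i(\Delta\xi,\Delta b,\Delta\omega)=\big(\Phi(s_i,a_i)\Delta\xi+\Delta b,\ \Delta\omega\big).$$

They are uniformly bounded, and $\mathbb D_\vartheta(s_i,a_i)-f_{\vartheta_\star}(s_i,a_i)=B_{J_i(\vartheta-\vartheta_\star)}$. Let $K_i\subset\mathbb R^k$ be the convex hull of $\pm(\mathcal C_i-\vartheta_\star)$ and the centered ball of radius $1/i$. By Lemma 1(b),

$$r_i:=\max_{\Delta\in K_i}\|J_i\Delta\|\le C\,(x_i+\beta_i+1/i).$$

We can thus fix $\tau>0$ so small that $x_i\le\tau r_i$ implies $x_i\le\varepsilon(\beta_i+1/i)$. It remains to show that the times with $x_i>\tau r_i$ contribute $O(\log T)$.

*Phases.* The bodies $K_i$ are symmetric and nonincreasing. Let $K$ be the body at the start of the current phase, and start a new phase as soon as $|K_i|<|K|/2$. Since $|K_T|\ge cT^{-k}$, there are $O(\log T)$ phases up to time $T$.

Within a phase, $K\subseteq2kK_i$. To see this, let $z\in K$ have gauge $g>0$ with respect to $K_i$. Choose a unit vector $\mathbf n$ with $\mathbf n\cdot z=gt$, where $t=\max_{\Delta\in K_i}\mathbf n\cdot\Delta$. Let $A$ be the area of the central section of $K$ orthogonal to $\mathbf n$. By Brunn's theorem [13], no parallel section is larger, so $|K_i|\le2tA$. The double cone over that section with apexes $\pm z$ gives $|K|\ge2gtA/k$. Hence $g\le k|K|/|K_i|\le2k$.

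*Cells.* At the start of each phase, cover $K$ by at most $(3/\varrho)^k$ translates of $\varrho K$, called cells. The constant $\varrho\in(0,1]$ is fixed below. Let $\mathcal A_i$ be the event that some current cell meets $\mathcal C_i-\vartheta_\star$ but not $\mathcal C_{i+1}-\vartheta_\star$. Each cell is emptied at most once, so $\sum_{i\le T}1_{\mathcal A_i}=O(\log T)$.

Suppose that $x_i>\tau r_i$. Take $\vartheta$ attaining $x_i$, and a cell containing $\vartheta-\vartheta_\star$. Every $\vartheta'\in\mathcal C_i$ with $\vartheta'-\vartheta_\star$ in this cell satisfies $\vartheta'-\vartheta\in2\varrho K\subseteq4k\varrho K_i$. Therefore

$$\|J_i(\vartheta'-\vartheta)\|\le4k\varrho\,x_i/\tau .$$

Fix $\varrho$ so that $4kC\varrho/\tau\le1/2$, with $C$ from (4). The supports of all these models together then leave uncovered a part of $\mathbb W$ of volume at least $x_i/2$. If $w_i$ falls there, none of them belongs to $\Theta_{i+1}$. Hence $\mathbb P[\mathcal A_i|\mathcal F_i]\ge\nu x_i/(2v_\star)$, and Lévy's lemma completes the proof. ∎

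**Theorem 2.** Suppose that Assumptions 1 and 2 hold. For every $\vartheta_\star$, every $\sigma\in(0,1)$ and every causal choice of actions, the sets $D_i=\mathbb D_i(s_i,a_i)$ of Algorithm 1 satisfy

$$\limsup_{T\to\infty}\frac{\Gamma^\lambda_T}{\psi(T)}\le\frac{\kappa_\lambda}{\nu}\qquad\text{almost surely.}$$

**Proof.** First apply Lemma 2, with $\beta_i=0$, to the sets $\{\vartheta\in\Theta_i:v(\vartheta)\le v_\star\}$. They contain $\hat\vartheta_i$, so $p_i\le\bar\varphi x_i$. Lévy's lemma gives $\hat N(0,T)=O(\log T)$. Taking $j=0$ in (6) then shows that $\gamma_i\to0$.

Fix an integer $R\ge1$. For $2^r<i\le2^{r+1}$ with $r\ge R$, take $j=r-R$ in (6). Then $i-2^j\ge(1-2^{-R})\,i$, and the sum of $1/i$ over this range is at most one. Each time lies in at most $R+1$ of the windows $[2^{r-R},2^{r+1})$. With $\bar\ell=\max_{j\le\log_2T}\ell_j\sim\log\log T$, we obtain

$$\sum_{i\le T}\gamma_i\le O(1)+\frac{(1+\bar\ell)\log T+\big(1+\log(1+\bar\ell)\big)(R+1)\,\hat N(0,2T)}{\nu\,(1-2^{-R})}.$$

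The term containing $\hat N$ is $o(\psi(T))$, and $R$ is arbitrary. Hence $\sum_{i\le T}\gamma_i\le(1+o(1))\psi(T)/\nu$.

Set $\beta_i=v_\star\gamma_i/(1-\gamma_i)$ when $\gamma_i\le1/2$, and $\beta_i=\max_\Theta v$ at the finitely many other times. Since $\hat v_i\le v_\star$, we have $v\le v_\star+\beta_i$ on $\mathcal C_i$. Applying Lemma 2 to the sets $\mathcal C_i$ of Algorithm 1, we find

$$\beta_i\to0,\qquad\sum_{i\le T}\beta_i\le(1+o(1))\frac{v_\star}{\nu}\psi(T),\qquad\sum_{i\le T}x_i=o(\psi(T)). \tag{8}$$

Finally, Lemma 1(c) gives

$$v_\star\Gamma^\lambda_T\le O(1)+(\kappa_\lambda+\varepsilon)\sum_{i\le T}\beta_i+C_\varepsilon\sum_{i\le T}x_i .$$

Divide by $\psi(T)$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

**Remark 1.** If $v_\star$ were known, one could use the sets $\{\vartheta\in\Theta_i:v(\vartheta)\le v_\star\}$, which always contain $\vartheta_\star$. By Lemma 2, Lemma 1(b) and (4), their conservatism is $O(\log T)$. The leading term of (1) is therefore caused by uncertainty about this one number.

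## 6 A Lower Bound for All Learning Rules

We now allow arbitrary actions and arbitrary measurable sets $D_i$. The rule may even know $\xi_\star$.

**Theorem 3.** Suppose that Assumption 2 holds and that the disturbances are uniform. Fix a rule and $\xi_\star$. For Lebesgue-almost every interior point $(b_\star,\omega_\star)$ of $\mathcal B\times\Omega$, the following holds almost surely, for all $\alpha\in[0,1)$ and all weights $\lambda$:

$$N_T=O\big((\log T)^\alpha\big)\quad\Longrightarrow\quad\liminf_{T\to\infty}\frac{\Gamma_T^\lambda}{\psi(T)}\ge(1-\alpha)\,\kappa_\lambda .$$

The case $\alpha=0$ matches Theorem 2 and completes (1). It applies on every trajectory with finitely many misses, so lowering $\sigma$ does not reduce the constant.

**Proof.** *Step 1: predictive risk.* Write $\mu=(b,\omega)$ and $V_\mu=b+\mathbb W_\omega$. The observations

$$\zeta_i=s_{i+1}-f_0(s_i,a_i)-\Phi(s_i,a_i)\xi_\star$$

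are independent and uniform on $V_{\mu_\star}$. Together with the randomization of the rule, they determine the history.

Draw $\mu_\star$ uniformly from $\mathcal B\times\Omega$. Under the joint law, the density of $\zeta_i$ given $\mathcal F_i$ is

$$q_i(\zeta)=\frac{\int1\{\zeta_0,\dots,\zeta_{i-1},\zeta\in V_\mu\}\,|V_\mu|^{-i-1}\,d\mu}{\int1\{\zeta_0,\dots,\zeta_{i-1}\in V_\mu\}\,|V_\mu|^{-i}\,d\mu}.$$

Let $\rho_i$ be the probability of a miss under $q_i$. Lévy's lemma gives

$$\sum_{i<T}\rho_i\le2N_T+O(1) \tag{9}$$

almost surely under the joint law. By Fubini's theorem, (9) holds almost surely for almost every fixed $\mu_\star$. Fix such an interior $\mu_\star$ from now on, and let $\mathcal U=(\mathcal B\times\Omega)-\mu_\star$.

*Step 2: the denominator.* Define

$$Y_i=i^d\int_{\mathcal U}1\{w_0,\dots,w_{i-1}\in B_u\}\Big(\frac{v_\star}{|B_u|}\Big)^i du .$$

Partition $\mathbb R^d$ into cubes of side $1/i$, and pick a point $u\in\mathcal U$ in each cube that meets $\mathcal U$. By (4), this cube contributes at most $C(v_\star/|B_u|)^i$ to $Y_i$. Again by (4), its contribution is nonzero with probability at most $((|\mathbb W\cap B_u|+C/i)/v_\star)^i$. The arithmetic-geometric mean inequality and Lemma 1(b) give

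$$\frac{|\mathbb W\cap B_u|}{\sqrt{v_\star|B_u|}}\le1-\frac12\Big(\frac{|\mathbb W\setminus B_u|}{v_\star}+\frac{|B_u\setminus\mathbb W|}{|B_u|}\Big)\le1-c\|u\| .$$

The square root is subadditive, so

$$\mathbb E\sqrt{Y_i}\le C\sum_{\rm cubes}\big(1-c\|u\|+C/i\big)^i\le C\sum_{\rm cubes}e^{-c\,i\|u\|}\le C .$$

For rational $\varepsilon>0$, call a time $i\ge3$ *good* if $Y_i\le(\log i)^\varepsilon$, and *bad* otherwise. By Markov's inequality, $i$ is bad with probability at most $C(\log i)^{-\varepsilon/2}$. Thus $\sum_{i\text{ bad}}1/(i\log i)$ has finite expectation. Kronecker's lemma gives, almost surely,

$$\sum_{i\le T,\ i\text{ bad}}\frac1i=o(\log T). \tag{10}$$

The null sets in (9) and (10) do not depend on $\alpha$ or $\lambda$.

*Step 3: points that must be covered.* Take $\varepsilon<1-\alpha$ and set

$$\beta_i=(1-\alpha-\varepsilon)\,v_\star\,\frac{\log\log i}{i}.$$

Let $w\in G_{\beta_i}$, with $G_\beta$ from Lemma 1(d) and $i$ large. For some $l$, every $u\in\beta_iQ_l\subset\mathcal U$ gives a set $B_u$ that contains $w$ and all past disturbances, and has volume at most $v_\star+\beta_i$. Restrict the numerator of $q_i$ to that ball. Since $i\beta_i\to\infty$, we obtain for all large good $i$

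$$q_i(b_\star+w)\ge\frac{c\,(i\beta_i)^d}{Y_i}\,e^{-i\beta_i/v_\star}\ge(\log i)^{\alpha-1}.$$

It follows that $|G_{\beta_i}\setminus E_i|\le(\log i)^{1-\alpha}\rho_i$. By Lemma 1(d),

$$v_\star\Gamma_T^\lambda\ge(\kappa_\lambda-\varepsilon)\sum_{i<T,\ i\text{ good}}\beta_i-(\sup\lambda)(\log T)^{1-\alpha}\sum_{i<T}\rho_i-O(1).$$

By (10), the first sum is $(1-\alpha-\varepsilon+o(1))\,v_\star\psi(T)$. If $N_T=O((\log T)^\alpha)$, the second term is $O(\log T)$ by (9). Letting $\varepsilon\to0$ proves the claim. ∎

**Remark 2.** The exceptional set of parameters cannot be removed. A rule that keeps a guessed model until the data refute it has no misses and no conservatism when the guess is exact.

**Remark 3.** By Remark 1, the smallest consistent model has $\Gamma_T=O(\log T)$. Theorem 3 shows that it misses infinitely often, for almost every system with uniform disturbances. The same holds for any enlargement of it with $\Gamma_T=o(\psi(T))$.

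## 7 Closed-Loop Performance

Conservatism costs performance when the best operation lies on a constraint. In that case the previous results give the exact regret.

Let the disturbances be uniform on a polytope $\{w:Mw\le m\}$, with known unit rows $M_j$ and unknown offsets, each inequality defining a facet. Let $A_1$ be the area of the first facet. Suppose that $\mathcal X\subseteq\{s:M_1s\le\bar s\}$ and that the stage cost is $L(M_1s)$, with $L$ of class $C^1$ and nonincreasing on $(-\infty,\bar s]$.

The *back-off* at time $i$ is

$$o_i=\bar s-\max\{M_1s:\ s\in\mathbb D_{\vartheta_\star}(s_i,a_i)\}.$$

The conditional expectation of the next stage cost is $\Lambda(o_i)$, where

$$\Lambda(t)=\mathbb E\,L\big(\bar s-t-(m_{\star,1}-M_1w)\big).$$

A robust controller that knows $\vartheta_\star$ must keep $o_i\ge0$, so its expected stage cost is at least $\Lambda(0)$. We define the regret as $\mathrm{Reg}_T=\sum_{i<T}(\Lambda(o_i)-\Lambda(0))$.

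**Assumption 3.** We have $s_0\in\mathcal X$. For every $s\in\mathcal X$ there is a connected set $\mathbb U(s)$ of admissible actions such that:

1. $\mathbb D_\vartheta(s,a)\cap\{s':M_1s'\le\bar s\}\subseteq\mathcal X$ for all $a\in\mathbb U(s)$ and $\vartheta\in\Theta$;
2. one action in $\mathbb U(s)$ gives $\max M_1\mathbb D_\vartheta(s,a)\le\bar s$ for all $\vartheta\in\Theta$, and another gives the reverse inequality for all $\vartheta\in\Theta$.

This assumption lets the controller reach the constraint in one step, so that $\Lambda(0)$ is attainable when $\vartheta_\star$ is known.

**Theorem 4.** Let $\kappa_J=v_\star\Lambda'(0)/A_1$.

(i) Fix any controller and $\xi_\star$. For almost every interior $(b_\star,\omega_\star)$, almost surely on the event that $\mathcal X$ is violated only finitely often, $\liminf\mathrm{Reg}_T/\psi(T)\ge\kappa_J$.

(ii) Under Assumption 3, run Algorithm 1 and choose $a_i\in\mathbb U(s_i)$ with $\max M_1\mathbb D_i(s_i,a_i)=\bar s$. For every $\vartheta_\star$, with probability at least $\sigma$, this is always possible, $\mathcal X$ is never violated, and $\limsup\mathrm{Reg}_T/\psi(T)\le\kappa_J$.

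**Proof.** For this family, $h_u$ is constant on each facet and equals the displacement of that facet. These constants can be chosen independently. Hence $\bar h=1/A_1$ on the first facet.

(i) Apply Theorem 3 to $D_i=\{s:M_1s\le\bar s\}$. Choose a continuous $\lambda$ with values in $[0,1]$ whose integral over the first facet is at least $(1-\varepsilon)A_1$. We take it supported in a right prism of half-height $r$ over a compact subset of the relative interior of that facet. For small $r$, the inner half of the prism lies in $\mathbb W$. Then $\kappa_\lambda\ge1-\varepsilon$ and $\int_{E_i\setminus\mathbb W}\lambda\le A_1\min((o_i)_+,r)$. Therefore

$$\liminf_{T\to\infty}\frac1{\psi(T)}\sum_{i<T}\min((o_i)_+,r)\ge(1-\varepsilon)\frac{v_\star}{A_1}.$$

The function $\Lambda$ is $C^1$ and nondecreasing on $[0,\infty)$. For small $r$ we thus have $\Lambda(t)-\Lambda(0)\ge(1-\varepsilon)\Lambda'(0)\min(t,r)$ for all $t\ge0$.

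When $o_i<0$, a violation has conditional probability at least $c\min(|o_i|,1)$. By Lévy's lemma, $\sum_i(o_i)_-<\infty$ on the event considered. These times contribute $O(1)$ to the regret, and (i) follows as $\varepsilon\to0$.

(ii) We work on the event of Theorem 1, and use arbitrary actions once it has failed. The required action exists by the intermediate value theorem, and Assumption 3.1 keeps the state in $\mathcal X$.

The back-off is nonnegative and equals the largest displacement of the first facet among the models in $\mathcal C_i$. By Lemma 1(a), on that facet

$$A_1h_u\le\int_S(h_u)_+=e(u)+x(u)+o(\|u\|).$$

For small $u$, Lemma 1(b) bounds the right side by $(1+\varepsilon)\beta_i+C_\varepsilon x_i$. For the other $u$, Lemma 1(b) forces $x_i\ge c_\varepsilon$ once $\beta_i$ is small, so the same bound holds. Since $\beta_i\to0$ and $\Lambda$ is $C^1$, for all large $i$

$$\Lambda(o_i)-\Lambda(0)\le(\Lambda'(0)+\varepsilon)(1+\varepsilon)\frac{\beta_i}{A_1}+C_\varepsilon x_i .$$

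Summing and using (8) with $\nu=1$ proves the claim. ∎

## 8 Examples

### 8.1 Disturbance Sets

In each family, translations are carried by $b$. We remove them from $\omega$ by centering the ellipsoids, or by fixing the offsets of $n$ facets with independent normals.

*Polytopes with $q$ known facet normals.* As in Section 7, $\bar h$ is the reciprocal of the area on each facet. Hence $\kappa=q$. For boxes, $\kappa=2n$.

*Polygons with $q$ edges and unknown normals.* Take $\Omega$ such that the labelling of the edges is unique. Here $h_u$ is an arbitrary affine function on each edge. At relative position $t\in[0,1]$ on an edge of length $A$, this gives $\bar h=2\max(t,1-t)/A$. Hence $\kappa=3q/2$. For the octagonal noise set of [4], modelled with eight edges, learning the normals raises the constant from $8$ to $12$.

*Ellipsoids.* A linear change of coordinates multiplies all the measures $h_u\,dS$ by the same factor, so it leaves $\kappa$ unchanged. We may therefore take $\mathbb W$ to be the unit ball. The $h_u$ are then all polynomials of degree at most two on the sphere.

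The mean of such a polynomial equals its average over the $n+1$ vertices of any inscribed regular simplex, because the first and second moments agree. If $h\ge0$, placing a vertex at $z_0$ shows that $h(z_0)$ is at most $n+1$ times the mean. Equality holds for $h(z)=(1+n\,z\cdot z_0)^2$, which vanishes at the other vertices. Hence $\kappa=n+1$, although the family has $n(n+3)/2$ parameters.

### 8.2 Regret

Consider the scalar example of [4],

$$s_+=1.1\,s+0.1\,a+w,\qquad s\le0.1,\qquad L(s)=(s-40)^2 .$$

We omit its small input penalty, take $w$ uniform on $[-0.1,0.1]$, and set $\mathcal X=[-0.3,0.1]$. Both coefficients and both endpoints of the noise interval are unknown.

With $\mathbb U(s)=[-11s-1,-11s+1]$, the nominal successor ranges over $[-0.1,0.1]$. Assumption 3 therefore holds when $\Theta$ is a sufficiently small neighborhood of these values. At these values,

$$\kappa_J=L(-0.1)-L(0.1)=16 .$$

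With probability at least $\sigma$, the controller of Theorem 4 is safe forever and has regret at most $(16+o(1))\log T\log\log T$. At almost every nearby parameter, no controller improves on the corresponding constant while remaining safe.

## 9 Conclusions

Policies that are each $\sigma$-safe can form a learning process that fails almost surely. A confidence bound on the volume of the disturbance set prevents this, without excitation and without feasibility checks on the model updates. For uniform disturbances, the resulting conservatism $\kappa\log T\log\log T$ is optimal, including the constant. For other densities satisfying Assumption 1, the upper bound holds with an extra factor $1/\nu$.

The safety guarantee holds from the first step, but the bounds on the price are asymptotic, and our lower-order terms grow quickly with the number of parameters. The true support must belong to the model family, and the regret result covers only constraints that can be reached in one step. The sets $\mathcal C_i$ may be nonconvex. Nested outer approximations keep the safety guarantee, but we have not shown that tractable ones keep the constant $\kappa$.
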